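# Hard Terminal State Restrictions under Two Brownian Motions: A Two-Fifths Threshold for Generic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic linear stochastic differential equation with constant coefficients, $n$ states, $m$ drift controls and two multiplicative Brownian noises can be steered to the origin almost surely if and only if $m>2n/5$. The controls are adapted and have square integrable paths, and no moment condition is imposed. For $m\le 2n/5$ the probability of success is zero. For $2n/5<m<n/2$ it can be made one, but only by controls with no finite moment of any positive order. The threshold follows from two Lie bracket conditions for nonlinear control-affine systems. One gives local exact attainability by bounded controls with probability close to one. The other prevents distinct solutions from merging.

## 1. Introduction

A maximum principle for diffusions with hard, that is, almost sure, terminal restrictions was proved by Seierstad [1]. The proof rests on an exact attainability result, obtained under the controllability condition (2.10) of that paper. For a control-affine system, this condition requires at least as many controls as restricted states. A generic deterministic linear system needs only one control. Below we ask how many are really needed in the presence of noise.

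Controllability with finite expected energy has been studied by Peng [2], Buckdahn, Quincampoix and Tessitore [3], and Goreac [4]. Lü and Wang [5] give a complete algebraic criterion for linear systems with constant coefficients. With two noises and drift control, their criterion fails generically when $m\le 2n/3$ (Remark 2.5). Exact steering with high probability is considered in [6, 7]. The duality behind the finite energy theory cannot tell whether a restriction is impossible to meet or merely expensive. Dudley's theorem [8] shows how much can change when expectations are not required to be finite.

Two Brownian motions form the critical case, because planar Brownian motion approaches every point and hits no given one. Whether a controlled martingale can hit a point is related to the sign of a scaling exponent; see Armstrong, Sirakov and Smart [9], and [10] for random walks. In our problem the leading part of the system is critical in the same way on an open set of coefficients, and lower order terms can decide the answer. We show that, generically, they make steering possible exactly when $m>2n/5$. To our knowledge, this threshold and the two bracket conditions are new.

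The tools taken from elsewhere are conformal martingales [11], correctors for averaging [12], iteration over shrinking time intervals [13], and polynomial bounds for fast deterministic controls [14]. The new device is a feedback that contracts the state relative to an auxiliary planar Brownian motion. The rate of contraction is an arbitrarily large multiple of the volatility of that motion's logarithm.

We treat exactly two Brownian motions, and the unrestricted states are assumed to evolve autonomously. The exceptional coefficients are not classified.

## 2. The Control Problem and the Statement of the Results

Let $T>0$, and let $B=(B^1,B^2)$ be a Brownian motion with respect to a filtration satisfying the usual conditions. Write $W=B^1+iB^2$. The state is $x=(y,z)\in\mathbb R^n\times\mathbb R^l$, $l\ge0$, and
$$
\begin{aligned}
dy&=[f(x)+g(x)u]\,dt+\sum_{j=1}^2\sigma_j(x)\,dB^j,& y(0)&=y_0,\\
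dz&=\bar f(z)\,dt+\sum_{j=1}^2\bar\sigma_j(z)\,dB^j,& z(0)&=z_0 .
\end{aligned}\tag{2.1}
$$
The hard restriction prescribes $y(T)$. Time may be one of the components of $z$. A *control* is a progressively measurable $\mathbb R^m$-valued process with $\int_0^T|u|^2dt<\infty$ a.s. The following assumptions are made throughout.

(A₁) All coefficients are $C^\infty$.

(A₂) The solution $z$ exists on $[0,T]$.

The next assumption is used only in Theorem 2.2(b).

(B) All coefficients have bounded first and second derivatives.

The main result concerns the special case
$$
dy=(Ay+Gu)\,dt+C_1y\,dB^1+C_2y\,dB^2. \tag{2.2}
$$

**Theorem 2.1.** *For all $n,m\ge1$ there is a nonzero polynomial in the entries of $(A,G,C_1,C_2)$ such that, wherever it does not vanish, the following holds for all $T>0$ and $y_0\ne0$.*

*(a) If $m\le 2n/5$, then $\Pr[y(T)=0]=0$ for every control.*

*(b) If $m>2n/5$, then some control with bounded paths gives $y(T)=0$ a.s.*

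*(c) If $2n/5<m<n/2$, then every control giving $y(T)=0$ a.s. satisfies $E(\int_0^T|u|\,dt)^p=\infty$ for all $p>0$.*

To state the bracket conditions, write (2.1) with $u=0$ in Stratonovich form, $dx=X_0\,dt+\sum_jX_j\circ dB^j$. Let $[X,Y]=DY\,X-DX\,Y$. Regard the columns of $g$ as vector fields with zero $z$-component. Their iterated brackets with the $X_j$ also have zero $z$-component, so at each $x$ we obtain $n\times m$ matrices
$$
G=g,\qquad G_j=[X_j,g]\quad(j=1,2),\qquad G_*=\Big[X_0-\frac i2[X_1,X_2],\,g\Big].
$$
Let $\mathcal E\subset\mathbb C^n$ be the complex span of the columns of $G$ and $G_1+iG_2$, and let $S$ be the orthogonal projection onto $\mathcal E^\perp$. Define *real*-linear maps
$$
P=SG_1,\qquad H=SG_*,\qquad P,H:\mathbb R^m\to\mathcal E^\perp. \tag{2.3}
$$
Condition (C) is said to hold at $x$ if the following three properties hold.

(C₁) The dimension of $\mathcal E$ is constant near $x$.

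(C₂) $P$ is onto.

(C₃) The only subspace $V\subset\mathbb R^m$ with $\ker P\subset V$ and $HV\subset PV$ is $\mathbb R^m$.

The opposite condition is the following.

(R) $\dim_{\mathbb C}\mathcal E=2m$, and $P$ is injective.

When $\dim_{\mathbb C}\mathcal E=2m$, the map $P$ goes from real dimension $m$ to real dimension $2(n-2m)$. These are equal at $m=2n/5$.

**Theorem 2.2 (exact attainability).** *Let $x^*=(y^*,z)$ solve (2.1) with $u=0$, and assume that (C) holds at $x^*(T)$ a.s.*

*(a) Suppose that $f=A(z)y$, $\sigma_j=C_j(z)y$ and $g=g(z)$. Then for every $y_0$, some control with bounded paths gives $y(T)=y^*(T)$ a.s.*

*(b) Suppose that (B) holds. Then for every $\varepsilon>0$ and every $y_0$ sufficiently close to $y^*(0)$, some control with $|u|\le\varepsilon$ gives $\Pr[y(T)=y^*(T)]\ge1-\varepsilon$.*

**Theorem 2.3 (rigidity).** *Let $x=(y,z)$ and $x'=(y',z)$ solve (2.1) on $[0,T]$, with controls $u,u'$ and arbitrary initial values $y_0,y_0'$. Assume that, a.s., (R) holds at $x(t)$ for all $t$. Then, a.s. on the event $\{y(T)=y'(T)\}$, we have $y=y'$ on $[0,T]$ and $u=u'$ a.e.*

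*Remark 2.4.* In [1] the equations of the restricted states contain no Brownian motion, which is the case $\sigma_j=0$. System (2.2) takes this form when $y$ is multiplied by the inverse of its resolvent and that inverse is included in $z$. If (R) holds everywhere, at most one control satisfies a given hard restriction on $y(T)$, and there is nothing left to optimize.

The threshold is also visible with bounded controls. For generic (2.2) and $|u|\le1$, the best probability of success is zero when $m\le2n/5$. By Theorem 2.2(b), it tends to one as $y_0\to0$ when $m>2n/5$.

*Remark 2.5.* If $m\le 2n/3$, the map $v\mapsto(C_1Gv,C_2Gv)$, with both components taken modulo the range of $G$, is generically injective. The obstruction space of [5, Theorem 3] is then $\ker G^\top\neq0$. Hence (2.2) is not null controllable with finite expected energy.

## 3. Proof of Theorem 2.2

The proof consists of one lemma, proved in steps A–D, and an iteration, carried out in step E. The lemma concerns the system $\dot y=G(z)u$.

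Let $z$ solve $dz=Z_0\,dt+\sum_jZ_j\circ dB^j$ on $[0,T]$, with smooth vector fields $Z_j$, and let $G(z)$ be a smooth $n\times m$ matrix. Let vector fields act on functions by differentiation, and put
$$
G_j=Z_jG,\qquad G_*=\Big(Z_0-\frac i2[Z_1,Z_2]\Big)G,\qquad \mathcal L=Z_0+\frac12(Z_1^2+Z_2^2).
$$
Let $\mathcal O$ be the set where these matrices satisfy (C). Given (C₁) and (C₂), and any matrix $M_0$ with $PM_0=H$, condition (C₃) says that no proper $M_0$-invariant subspace contains $\ker P$. This is a Kalman rank condition, so $\mathcal O$ is open.

Put $q=60m+1$, $t_k=T-\sum_{\nu\ge k}\nu^{-2}$ and $I_k=[t_k,t_{k+1}]$, for $k$ so large that $t_k\ge0$.

**Lemma 3.1.** *Assume that $z(T)\in\mathcal O$ a.s. There are progressively measurable $m\times n$ matrices $U_k$ on $I_k$, with $|U_k|\le e^{2k^q}$, such that a.s., for all large $k$,*
$$
\Big|I+\int_{I_k}G(z)U_k\,dt\Big|\le e^{-k^q}. \tag{3.1}
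$$

*Proof.* Fix a compact set $\mathcal C\subset\mathcal O$. The constants $C$, the constants in $O(\cdot)$, and the meaning of "large" may depend on $\mathcal C$, but not on $k$. For large $k$, put
$$
\lambda=6k^2,\qquad L=\lambda^{6m},\qquad c=k^q,\qquad\text{so that } c\ge L^5 .
$$
We work on $I_k$ until $z$ leaves $\mathcal C$. After that time, or if $z(t_k)\notin\mathcal C$, the control is zero.

### (A) Algebraic Preparations

The Moore–Penrose inverse of a smooth matrix of locally constant rank is smooth. All the matrices chosen in this step can therefore be taken smooth on $\mathcal O$.

By (C₂), $\mathcal E+G_1\mathbb R^m=\mathbb C^n$, so $[G,G_1,G_2]$ has rank $n$. Let $K_0,K_1,K_2$ be the three $m\times3m$ block rows of the orthogonal projection onto
$$
\{(h_0,h_1,h_2)\in\mathbb R^{3m}:\ G_2h_1-G_1h_2=Gh_0\},
$$
and let $J=G_1K_1+G_2K_2$. For real $h,h_0,h_1,h_2$, the vector $G(h-ih_0)+(G_1+iG_2)(h_1-ih_2)$ is real exactly when $(h_0,h_1,h_2)$ lies in this space. It then equals $Gh+G_1h_1+G_2h_2$. Hence
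$$
\operatorname{range}[G,J]=\mathbb R^n\cap\ker S. \tag{3.2}
$$
Since $S$ maps $\mathbb R^n$ onto $\mathcal E^\perp$, the space (3.2) has locally constant dimension.

For an angle $\theta$, put $e=(\cos\theta,\sin\theta)$, $e'=(-\sin\theta,\cos\theta)$, $G_\theta=\sum_je_jG_j$ and $K_\theta=\sum_je_jK_j$. From $G_2K_1-G_1K_2=GK_0$ and $SG_2=iSG_1$ we get
$$
G_jK_\theta-G_\theta K_j=e_j'\,GK_0,\qquad SG_\theta=e^{i\theta}P. \tag{3.3}
$$
By (3.2), (3.3) and (C₂), the matrix $[G,-G_\theta,J]$ is onto. Choose matrices $R^v,R^a,R^b$, smooth in $(z,\theta)$ and periodic in $\theta$, such that
$$
GR^v-G_\theta R^a+JR^b=I. \tag{3.4}
$$
Applying $S$ gives
$$
PR^a=-e^{-i\theta}S\quad\text{on }\mathbb R^n. \tag{3.5}
$$
Finally, let $\Pi$ be the orthogonal projection onto $\ker P$.

### (B) The Averaged System

Define
$$
\Xi=\mathcal LG-\sum_j\big(Z_jG_j+G_jR^aZ_jG_\theta\big),\qquad M=-R^a\,\Xi .
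$$
The matrix $M$ will appear as a drift in step C. Put $Z_\pm=Z_1\pm iZ_2$. By (3.5),
$$
S\sum_jG_jR^aZ_jG_\theta=-e^{-i\theta}SZ_+G_\theta .
$$
Moreover, $G_\theta=\frac12(e^{-i\theta}Z_+G+e^{i\theta}Z_-G)$ and $Z_+Z_-=Z_1^2+Z_2^2-i[Z_1,Z_2]$. It follows that $S\Xi=H+\frac12e^{-2i\theta}SZ_+^2G$, and so
$$
PM=e^{-i\theta}H+\tfrac12e^{-3i\theta}SZ_+^2G. \tag{3.6}
$$

Let $\mu(\theta)=1/(2+\cos\theta)\in[1/3,1]$, and put
$$
\bar M(z)=\int_0^{2\pi}\mu^{-1}M\,d\theta\Big/\int_0^{2\pi}\mu^{-2}\,d\theta .
$$
The function $(\bar M-\mu M)/\mu^2$ has mean zero in $\theta$. Hence there is a smooth matrix $\chi(z,\theta)$, periodic in $\theta$, with
$$
\tfrac12\mu^2\chi_{\theta\theta}+\mu M=\bar M. \tag{3.7}
$$
By (3.6), $P\bar M=H/9$. Condition (C₃) therefore says that the pair $(\bar M,\Pi)$ is controllable. Lemma A in the appendix gives a symmetric matrix $Q(z)\ge I$ such that
$$
Q\mathcal M+\mathcal M^\top Q=-2\lambda Q,\qquad \mathcal M:=\bar M-\tfrac12\Pi Q. \tag{3.8}
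$$
On $\mathcal C$, the matrix $Q$ and its first two derivatives are bounded by $L$.

### (C) Construction of the Control

Let the real processes $\rho,\theta$ start from zero at $t_k$ and solve
$$
d(\rho+i\theta)=c\mu(\theta)e^{-i\theta}dW .
$$
Thus $d\rho=c\mu\,e\cdot dB$ and $d\theta=c\mu\,e'\cdot dB$. Put $N=\exp\rho$. Since $\langle W,W\rangle=0$, Itô's formula gives
$$
d(Ne_j)=c\mu N\,dB^j .
$$
So $Ne$ is a time-changed planar Brownian motion.

We represent the state as
$$
y=Gv-NG_\theta a+Jb, \tag{3.9}
$$
where $v,a\in\mathbb R^m$ and $b\in\mathbb R^{3m}$ are Itô processes. Write $dv=v_0\,dt+\sum_jv_j\,dB^j$, and likewise for $a$ and $b$. Define $\beta,\eta$ and $s$ by
$$
b=N\beta/c,\qquad v=N\big(c\mu a-2\mu K_\theta\beta+\eta/c\big),\qquad s=(a,\beta,\eta). \tag{3.10}
$$
The representation (3.9) is redundant, and the redundancy lets us add to $a$ any drift in $\ker P$. The resulting error is stored in $\beta$. The covariation of $a$ with $Ne$ will damp $\beta$, and the control will damp $\eta$.

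By Itô's formula, the coefficient of $dB^j$ on the right of (3.9) is
$$
Gv_j-NG_\theta a_j+Jb_j-2\mu NG_jK_\theta\beta-Nr_j,
$$
where
$$
r_j=(Z_jG_\theta)a-c^{-1}\big(G_j\eta+(Z_jJ)\beta\big).
$$
By (3.3) and (3.4), this coefficient vanishes if we set
$$
v_j=N(R^vr_j+2\mu e_j'K_0\beta),\qquad a_j=R^ar_j-2\mu K_j\beta,\qquad b_j=NR^br_j. \tag{3.11}
$$

The drift of the right side of (3.9) is
$$
\begin{aligned}
&Gv_0-NG_\theta a_0+Jb_0+(\mathcal LG)v-N(\mathcal LG_\theta)a+(\mathcal LJ)b\\
&\quad+\sum_j\big[G_jv_j-c\mu N(Z_jG_j)a-N(c\mu G_j+Z_jG_\theta)a_j+(Z_jJ)b_j\big].
\end{aligned}
$$
After inserting (3.10) and (3.11), this becomes
$$
Gv_0-NG_\theta a_0+Jb_0+2c\mu^2NJ\beta+Nr_0,
$$
where $r_0$ is linear in $s$ and
$$
r_0=c\mu\,\Xi a+O(|s|).
$$

Let $\alpha=-\frac12\Pi Qa$. Since $P\alpha=0$, (3.2) and (3.3) allow us to write $G_\theta\alpha=G\alpha^v+J\alpha^b$, with $(\alpha^v,\alpha^b)=[G,J]^+G_\theta\alpha=O(L|a|)$. Set
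$$
\begin{aligned}
v_0&=u+N(c\alpha^v-R^vr_0),& a_0&=c\alpha-R^ar_0,\\
b_0&=N(c\alpha^b-R^br_0-2c\mu^2\beta),& u&=-c^7N\eta .
\end{aligned}\tag{3.12}
$$
By (3.4), the drift is then $Gu$.

Equations (3.11) and (3.12) form a linear system for $(v,a,b)$ with continuous adapted coefficients. Given a unit vector $\hat y$, solve it with initial value $(R^v\hat y,R^a\hat y,R^b\hat y)$. The process (3.9) then satisfies
$$
y(t)=\hat y+\int_{t_k}^tGu\,dt'.
$$

### (D) Decay Properties

Write $\mathcal A\phi$ for the drift of an Itô process $\phi$. We estimate the three components of $s$ in turn.

By (3.11) and (3.12), $a$ has drift $c(\mu M-\frac12\Pi Q)a+O(|s|)$ and diffusion coefficients $O(|s|)$. Put $\tilde a=a+c^{-1}\chi(z,\theta)a$. By (3.7), $\tilde a$ has drift $c\mathcal M\tilde a+O(L|s|)$ and diffusion coefficients $O(|s|)$. Hence, by (3.8),
$$
\mathcal A\langle Q\tilde a,\tilde a\rangle\le-2c\lambda\langle Q\tilde a,\tilde a\rangle+CL^2|s|^2. \tag{3.13}
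$$

Next, $d(N^{-1})=N^{-1}(\frac12c^2\mu^2dt-c\mu\,e\cdot dB)$. So $\beta=cb/N$ satisfies
$$
d\beta=\big[-\tfrac32c^2\mu^2\beta+O(Lc^2|a|+c|s|)\big]dt+\sum_j\big[-c\mu e_j\beta+O(c|a|+|s|)\big]dB^j .
$$
The explicit terms contribute $-2c^2\mu^2|\beta|^2$ to $\mathcal A|\beta|^2$. Young's inequality and $\mu\ge1/3$ give
$$
\mathcal A|\beta|^2\le-\tfrac19c^2|\beta|^2+C(L^2c^2|a|^2+|s|^2). \tag{3.14}
$$

Finally, $\eta=c(v/N)-c^2(\mu a)+2c(\mu K_\theta\beta)$. Since $L\le c$, the three processes in parentheses have drifts $u/N+O(c^3|s|)$, $O(c^2|s|)$ and $O(c^3|s|)$, respectively. Their diffusion coefficients are $O(c^2|s|)$, $O(c|s|)$ and $O(c|s|)$. Therefore
$$
\mathcal A|\eta|^2\le-2c^8|\eta|^2+Cc^6|s|^2. \tag{3.15}
$$

Let
$$
\mathcal V=\langle Q\tilde a,\tilde a\rangle+c^{-3/2}|\beta|^2+c^{-6}|\eta|^2 .
$$
For large $k$ we have $|\tilde a|\ge|a|/2$, and (3.13)–(3.15) yield
$$
\begin{aligned}
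\mathcal A\mathcal V+c\lambda\mathcal V\le{}&-\big(\tfrac14c\lambda-CL^2c^{1/2}\big)|a|^2-\big(\tfrac19c^{1/2}-\lambda c^{-1/2}\big)|\beta|^2\\
&-(2c^2-\lambda c^{-5})|\eta|^2+CL^2|s|^2 .
\end{aligned}
$$
Because $\lambda\le L\le c^{1/5}$, the right side is nonpositive for large $k$. So $e^{c\lambda(t-t_k)}\mathcal V$ is a nonnegative local supermartingale.

At time $t_k$ we have $a=O(1)$, $\beta=O(c)$ and $\eta=O(c^2)$, so $\mathcal V\le c$. By the maximal inequality, $e^{c\lambda(t-t_k)}\mathcal V\le c^3$ throughout, except on an event of probability at most $c^{-2}$. The martingale $\rho$ has quadratic variation at most $c^2k^{-2}$ on $I_k$. Hence $N\le e^c$ throughout, except on an event of probability at most $k^{-2}$.

We also have $|s|^2\le c^6\mathcal V$ and $|y|+|u|\le2c^7N|s|$. Outside the two exceptional events, therefore,
$$
|y(t)|+|u(t)|\le c^{12}\exp\big(c-\tfrac12c\lambda(t-t_k)\big).
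$$
At $t=t_{k+1}$ the right side is $c^{12}e^{-2c}$.

Apply this construction to each of the $n$ coordinate vectors $\hat y$, and let the resulting controls be the columns of $U_k$. Replace $U_k$ by zero wherever its norm exceeds $e^{2c}$. For all large $k$ we obtain
$$
\Pr\big[z(I_k)\subset\mathcal C\text{ and (3.1) fails}\big]\le nc^{-2}+k^{-2}\le2k^{-2}. \tag{3.16}
$$

Now take increasing compact subsets of $\mathcal O$ whose interiors cover $\mathcal O$. Let $\mathcal C=\mathcal C_k$ run through them so slowly that (3.16) holds for all large $k$. Since $z(T)\in\mathcal O$, a.s. $z(I_k)\subset\mathcal C_k$ eventually. The Borel–Cantelli lemma gives (3.1). □

### (E) Passage to Exact Attainability

Let $\Phi$ be the resolvent of the $y$-equation linearized along $x^*$, and let $\Psi=\Phi^{-1}$. The pair $(x^*,\Psi)$ is a diffusion with smooth Stratonovich fields $Z_0,Z_1,Z_2$. For a field $Y$ with zero $z$-component, the equation for $\Psi$ gives
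$$
Z_j(\Psi Y)=\Psi[X_j,Y].
$$
By the Jacobi identity, the four matrices associated with $\Psi g$ are those of Section 2 multiplied by $\Psi$. Multiplication by a real invertible matrix preserves (C). So Lemma 3.1 applies to $(x^*,\Psi)$ and $\Psi g$. Write $\Theta_k=I+\int_{I_k}\Psi gU_k\,dt$ and $\delta=y-y^*$.

*Proof of (a).* Here $d(\Psi\delta)=\Psi gu\,dt$. Let $u=0$ before the first of the intervals $I_k$, and let $u=U_k\Psi(t_k)\delta(t_k)$ on $I_k$. Then $(\Psi\delta)(t_{k+1})=\Theta_k(\Psi\delta)(t_k)$. By (3.1), for some finite random variable $D$,
$$
|(\Psi\delta)(t_k)|\le D\exp\Big(-\sum_{\nu<k}\nu^q\Big).
$$
The sum is of order $k^{q+1}$, while $|U_k|\le e^{2k^q}$. Hence $u$ has bounded paths, and $\delta(T)=0$ by continuity.

*Proof of (b).* Put
$$
\varepsilon_k=\exp\Big(-\frac12\sum_{\nu<k}\nu^q\Big),\qquad \gamma_k=e^{2k^q}\varepsilon_k,\qquad \Omega_k=\{|(\Psi\delta)(t_k)|\le\varepsilon_k,\ |\Phi(t_k)|\le k\}.
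$$
For a large $k_0$, let $u=0$ before $t_{k_0}$, and let $u=1_{\Omega_k}U_k(\Psi\delta)(t_k)$ on $I_k$ for $k\ge k_0$. Then $|u|\le\gamma_k\le\min(\varepsilon,1)$ on $I_k$, and $|\delta(t_k)|\le\gamma_k$ on $\Omega_k$.

By (B) and the Burkholder–Davis–Gundy and Gronwall inequalities, $E[1_{\Omega_k}\sup_{I_k}|\delta|^4]\le C\gamma_k^4$. The coefficients of the equation for $\delta$ differ from their linearizations by $O(|\delta|^2+|\delta||u|)$. The same inequalities therefore give
$$
E\big[1_{\Omega_k}|\delta(t_{k+1})-\Phi(t_{k+1})\Theta_k(\Psi\delta)(t_k)|^2\big]\le C\gamma_k^4, \tag{3.17}
$$
with $C$ independent of $k$, $k_0$ and $y_0$.

By Lemma 3.1 and Chebyshev's inequality, we can choose $k_0$, independently of $y_0$, so that with probability at least $1-\varepsilon/2$ all of the following hold:

- $|\Phi|+|\Psi|\le k_0$ on $[0,T]$;
- $|\Theta_k|\le e^{-k^q}$ for all $k\ge k_0$;
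- for all $k\ge k_0$ such that $\Omega_k$ occurs, the difference in (3.17) has norm at most $k\gamma_k^2$.

On this event $\Omega_k$ implies $\Omega_{k+1}$, because $e^{-k^q}\varepsilon_k+k^2\gamma_k^2\le\varepsilon_{k+1}$ for large $k$. If $y_0$ is close enough to $y^*(0)$, then $|(\Psi\delta)(t_{k_0})|\le\varepsilon_{k_0}$ with probability at least $1-\varepsilon/2$. Thus all the $\Omega_k$ occur with probability at least $1-\varepsilon$, and then $\delta(T)=0$. □

## 4. Proofs of Theorems 2.3 and 2.1

### (A) Proof of Theorem 2.3

Put $\delta=y'-y$ and $\kappa=1+|u|+|u'|$. Write $\sigma_j(x')-\sigma_j(x)=C_j(x,x')\delta$, where $C_j$ is the mean of $\partial_y\sigma_j$ over the segment from $x$ to $x'$. Let
$$
D_j(x,x')=C_j(x,x')g(x)-(X_jg)(x),
$$
where $X_jg$ is the directional derivative. Then $D_j(x,x)=-G_j(x)$. Let $S(x,x')$ be the orthogonal projection whose kernel is the complex range of $[g,D_1+iD_2]$.

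If (R) holds at a point $\bar x$, then on a neighborhood $\mathcal U$ of $(\bar x,\bar x)$ the matrices $g^+$ and $S$ are smooth with bounded first and second derivatives, and $|SD_1v|\ge|v|/C$ for real $v$. Countably many such neighborhoods suffice. We first work from a rational time at which $(x,x')\in\mathcal U$, for as long as the pair stays in $\mathcal U$.

Let $\Lambda=I-g(x)g(x)^+$, and put
$$
v=g(x)^+\delta,\qquad w=\Lambda\delta,\qquad \zeta=Sw,\qquad h=SD_1v .
$$
Then $\delta=gv+w$, $|\zeta|\le|w|$, and $|h|$ is comparable to $|v|$. We have $\Lambda g=0$, $(X_j\Lambda)g=-\Lambda X_jg$, $S\Lambda=S$ and $SD_2=iSD_1$. Itô's formula gives
$$
\begin{aligned}
dw&=\Sigma\,dB+O(|w|)\,dB+O\big(\kappa(|h|+|w|)\big)dt,\\
d\zeta&=h\,dW+O(|w|)\,dB+O\big(\kappa(|h|+|w|)\big)dt,
\end{aligned}\tag{4.1}
$$
where $\Sigma$ has columns $\Lambda D_jv$, so that $|\Sigma|\le C|h|$.

The leading part of $\zeta$ is a conformal martingale, but $\zeta$ may be much smaller than $w$. We therefore modify $\log|\zeta|$. For a small $\epsilon>0$, let
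$$
\psi=\log|w|+\phi(r),\qquad r=\frac{|\zeta|^2}{\epsilon^2|w|^2},\qquad
\phi(r)=\begin{cases}r-\frac14r^2-\frac34,& r\le1,\\[2pt] \frac12\log r,& r\ge1.\end{cases}
$$
The function $\psi$ is $C^2$ for $w\ne0$, and $\psi-\log|w|$ is bounded when $|\zeta|\le|w|$.

Let $d_0$ and $\nu_0$ be the drift and the diffusion vector of $\psi$ produced by the terms $\Sigma\,dB$ and $h\,dW$ alone. We claim that, for small $\epsilon$,
$$
d_0\ge0,\qquad |h|^2/|w|^2\le C(d_0+|\nu_0|^2). \tag{4.2}
$$
Split $h=h^\parallel+h^\perp$ along $\mathbb C\zeta$ and its orthogonal complement. The term $h\,dW$ gives $\log|\zeta|$ the drift $|h^\perp|^2/|\zeta|^2$ and a diffusion vector $\nu_\zeta$ of length $|h^\parallel|/|\zeta|$. For $r\ge1$ we thus have $d_0\ge0$ and $d_0+|\nu_0|^2=|h|^2/|\zeta|^2$.

For $0<r<1$, let $\nu_w=O(|h|/|w|)$ be the corresponding diffusion vector of $\log|w|$. Then
$$
d_0=r(2-r)\frac{|h^\perp|^2}{|\zeta|^2}+2r(1-r)|\nu_\zeta-\nu_w|^2+(1-r)^2\,O\Big(\frac{|h|^2}{|w|^2}\Big).
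$$
Since $2|\nu_\zeta-\nu_w|^2\ge|\nu_\zeta|^2-2|\nu_w|^2$, it follows that
$$
d_0\ge(1-r)(\epsilon^{-2}-C)\,|h|^2/|w|^2,
$$
with $C$ independent of $\epsilon$. By continuity this also holds at $r=0$. Fix $\epsilon$ with $\epsilon^{-2}>C$. Then $d_0\ge0$ everywhere, and $d_0+|\nu_0|^2>0$ whenever $h\ne0$. Homogeneity and compactness give (4.2).

Now restore the other terms of (4.1). The diffusion vector of $\psi$ is $\nu=\nu_0+O(1)$. By (4.2) and Young's inequality, its drift is at least
$$
d_0-C\kappa(1+|h|/|w|)\ge-C'(\kappa|\nu|+\kappa^2).
$$
By Lemma B in the appendix, $\psi$ cannot tend to $-\infty$. So if $w\ne0$ at the rational starting time, $w$ does not reach zero while the pair stays in $\mathcal U$. If instead $w=0$ on a time interval, the quadratic variation of $\zeta$ vanishes there. Then $h=0$, and hence $\delta=0$, on that interval. Outside one null set, these conclusions hold for all the neighborhoods and all rational times.

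Suppose that $\delta(T)=0$ and $\delta(t)\ne0$ for some $t$. Let $\tau$ be the first zero of $\delta$ after $t$. On some interval $[t',\tau]$, with $t<t'<\tau$, the pair stays in one neighborhood $\mathcal U$. As $\delta\neq0$ on $[t',\tau)$, we have $w\ne0$ at some rational time in it. This contradicts $w(\tau)=0$. Thus $\delta(T)=0$ implies $\delta\equiv0$. Then $g(x)(u'-u)=0$ a.e., and $g$ is injective by (R). □

### (B) Proof of Theorem 2.1(a) and (b)

For (2.2) we have $G_j=-C_jG$, and $G_*$ equals $-AG$ plus a term that does not involve $A$. Apply Theorems 2.3 and 2.2(a) with the zero solution as reference. It suffices to show that (R) is generic when $5m\le2n$, and that (C) is generic when $5m>2n$.

If $2m\ge n$, then $[G,(C_1+iC_2)G]$ has rank $n$ for some coefficients, and hence for generic ones. Then $\mathcal E^\perp=0$, and (C) holds.

Let $d=n-2m\ge1$. Consider the real-linear map
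$$
\mathcal T:\mathbb C^m\times\mathbb C^m\times\mathbb R^m\to\mathbb C^n,\qquad (h,h',v)\mapsto Gh+(G_1+iG_2)h'+G_1v .
$$
We give an example in which $\dim_{\mathbb C}\mathcal E=2m$ and $\mathcal T$ has maximal rank. It is built from the singular blocks of Kronecker's normal form.

Let $\mathcal P_k$ be the space of real forms of degree $k$ in two variables $\xi_1,\xi_2$, with $\mathcal P_{-1}=0$. For a decomposition $m=m_1+\dots+m_d$ into nonnegative integers, put
$$
\mathbb R^m=\bigoplus_\nu\mathcal P_{m_\nu-1},\qquad \mathbb R^n=\mathbb R^m\oplus\bigoplus_\nu\mathcal P_{m_\nu},\qquad Gv=(v,0),\qquad G_jv=(0,\xi_jv). \tag{4.3}
$$
Since $G$ is injective, these $G_j$ come from suitable $C_j$. Multiplication by $\xi_1+i\xi_2$ is injective, and its range consists of the forms that vanish at $(1,i)$. So $\dim_{\mathbb C}\mathcal E=2m$, and $P$ is equivalent to the evaluation $v\mapsto v(1,i)\in\mathbb C^d$. On the $\nu$th block this evaluation is injective if $m_\nu\le2$, and onto if $m_\nu\ge2$.

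If $5m\le2n$, then $m\le2d$, and we can take all $m_\nu\le2$. Thus $\mathcal T$ is generically injective, which is (R).

If $5m>2n$, take all $m_\nu\ge2$. Generically, then, $\dim_{\mathbb C}\mathcal E=2m$ and $\mathcal T$ is onto, so $P$ is onto and $\ker P\ne0$. On this set $\mathcal T^+$ is a rational function of the coefficients. The last component $M_0$ of $\mathcal T^+G_*$ satisfies $PM_0=H$, and the last component of $I-\mathcal T^+\mathcal T$ has range $\ker P$. So (C₃) is the full rank condition for a Kalman matrix with rational entries, and one example suffices.

By varying $A$, we can make $AG$ any real $n\times m$ matrix. Since $S\mathbb R^n=\mathcal E^\perp$, we can therefore make $H$ any real-linear map. Take $H=PM_1$, where $M_1$ has a cyclic vector in $\ker P$. Then (C₃) holds. □

### (C) Proof of Theorem 2.1(c)

Let $m<n/2$. Generically, $[G,\xi_1G_1+\xi_2G_2]$ is injective on $\mathbb C^{2m}$ for every $\xi\in\mathbb C^2\setminus\{0\}$. Indeed, by elimination of the projective variable $\xi$, failure is an algebraic condition on the coefficients, and it does not occur in (4.3).

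Put $\Lambda=I-GG^+$, $v=G^+y$, $w=\Lambda y$ and $D_\pm=\Lambda(C_1\pm iC_2)G$. Every nontrivial complex combination of $D_+$ and $D_-$ is injective, and
$$
dw=\tfrac12D_-v\,dW+\tfrac12D_+v\,d\overline W+O(|w|)\,dB+O(|v|+|w|)\,dt .
$$
Define decreasing subspaces by $F_0=\mathbb C^n$ and $F_{k+1}=D_+(D_-^{-1}F_k)$. Suppose that their limit $F$ is nonzero, and let $V=D_-^{-1}F$. Then $D_-V\subset F=D_+V$, so $D_+^{-1}D_-$ has an eigenvector in $V$. This contradicts injectivity. Hence $F_n=0$.

Let $\pi_k$ be the orthogonal projection onto $F_k^\perp$. Since $\pi_kD_-v=0$ implies $\pi_{k+1}D_+v=0$, we have $|\pi_{k+1}D_+v|\le C|\pi_kD_-v|$. Put $\zeta=(\epsilon^k\pi_kw)_{k=1}^n$. This is an injective linear function of $w$, and
$$
d\zeta=h\,dW+h'\,d\overline W+O_\epsilon(|\zeta|)\,dB+O_\epsilon(|h|+|\zeta|)\,dt,\qquad |h'|\le C\epsilon|h|,
$$
with $C$ independent of $\epsilon$.

Suppose that $y(T)=0$ a.s. and $E(\int_0^T|u|\,dt)^{2p}<\infty$ for some $p\in(0,1]$. The suprema of the resolvent and of its inverse have all moments, so $E\sup_t|y|^p<\infty$.

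Where $\zeta\ne0$, the term $h\,dW$ contributes at least $\frac12p^2|\zeta|^{p-2}|h|^2$ to the drift of $|\zeta|^p$. Choose $\epsilon$ so small that adding $h'\,d\overline W$ leaves at least half of this lower bound. Young's inequality then shows that the full drift is at least $-C_0|\zeta|^p$, for some constant $C_0\ge0$.

Fix $t$, and let $\tau\le T$ be the first zero of $\zeta$ in $[t,T]$. Localization and dominated convergence give
$$
E|\zeta(t)|^p\le e^{C_0T}E|\zeta(\tau)|^p=0 .
$$
Thus $w\equiv0$. Its quadratic variation vanishes, so $v\equiv0$. This contradicts $y_0\ne0$. □

## Example

The smallest dimensions in Theorem 2.1(c) are $n=7$ and $m=3$. The following system of that size has no Brownian term in the equations of the restricted states.

Let $u,y_1\in\mathcal P_2$ and $y_2\in\mathcal P_3$. Let $M_1$ permute the basis $\xi_1^2+\xi_2^2,\ \xi_1^2-\xi_2^2,\ \xi_1\xi_2$ cyclically. For a constant $\gamma$, consider
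$$
\dot y_1=u,\qquad \dot y_2=(B_t^1\xi_1+B_t^2\xi_2)u+\gamma t\,\xi_1M_1u .
$$
Here $z=(t,B^1,B^2)$, the map $P$ is equivalent to evaluation at $(1,i)$, and $H=\gamma PM_1$. The kernel of $P$ is spanned by $\xi_1^2+\xi_2^2$.

If $\gamma\ne0$, then (C) holds. By Theorem 2.2(a), all seven restrictions $y(T)=0$ can be met a.s. from every initial state.

If $\gamma=0$, then $\zeta=y_2(1,i)-Wy_1(1,i)$ satisfies $d\zeta=-y_1(1,i)\,dW$. It is a time-changed planar Brownian motion, so the probability of success is zero whenever $\zeta(0)\ne0$. Thus (C₃) cannot be dropped, and an arbitrarily small drift term changes the best probability of success from zero to one.

## Appendix

Two elementary results used above are proved here. The first is the classical Gramian method of stabilization, with a bound of the kind found in [14].

**Lemma A.** *Let $\bar M(z)$ and $\Pi(z)$ be smooth $m\times m$ matrices near a compact set $\mathcal C$. Assume that $\Pi$ is an orthogonal projection and that $(\bar M,\Pi)$ is controllable on $\mathcal C$. For large $\lambda$ there is a smooth symmetric $Q\ge I$ satisfying (3.8), which is bounded on $\mathcal C$ by $\lambda^{6m}$, together with its first two derivatives.*

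*Proof.* Let
$$
\Gamma=\int_0^\infty e^{-2\lambda t}e^{-t\bar M}\Pi e^{-t\bar M^\top}dt .
$$
For large $\lambda$ we have $\Gamma\le I$, the first two derivatives of $\Gamma$ in $z$ are bounded uniformly in $\lambda$, and
$$
(\bar M+\lambda I)\Gamma+\Gamma(\bar M+\lambda I)^\top=\Pi .
$$
For a unit vector $a$, consider the Taylor polynomial of degree $m-1$ of $t\mapsto\Pi e^{-t\bar M^\top}a$. By controllability and compactness, its largest coefficient is bounded away from zero. The remainder is $O(t^m)$. Integrating over $[0,1/\lambda]$, and using the equivalence of norms on polynomials, we get $\Gamma\ge C^{-1}\lambda^{1-2m}I$.

Then $Q=\Gamma^{-1}$ satisfies (3.8). Differentiating the inverse shows that $Q$ and its first two derivatives are $O(\lambda^{6m-3})$. □

**Lemma B.** *Let $\psi$ be an Itô process on a stochastic interval $[t_0,\tau)$, $\tau\le T$, with diffusion vector $\nu$. Assume that its drift is at least $-C(\kappa|\nu|+\kappa^2)$, where $\int_0^T\kappa^2dt<\infty$ a.s. Then, a.s., $\psi(t)$ does not tend to $-\infty$ as $t\uparrow\tau$.*

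*Proof.* Let $M$ be the local martingale part of $\psi$, and let $K=\int_0^T\kappa^2dt$. By the Cauchy–Schwarz inequality,
$$
\psi(t)\ge\psi(t_0)+M_t-C\sqrt{K\langle M\rangle_t}-CK .
$$
If $\langle M\rangle_{\tau-}<\infty$, the right side converges. Otherwise, a time change and the law of the iterated logarithm give $\limsup_{t\uparrow\tau}M_t/\sqrt{\langle M\rangle_t}=\infty$. The right side then has upper limit $+\infty$. □
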